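# Rearrangements and Unconditional Convergence for Hierarchical Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Gu, Wang, and Cho weights each member of a countable family of nonexpansive mappings by its position in the list. We ask whether the limit depends on the order. We work on a bounded closed convex subset of a Hilbert space, with slowly varying parameters such that $\beta_n/\alpha_n\to\infty$. For a class of families of projections, and any outer mapping without feasible fixed points, every solution of the hierarchical problem is the strong limit under some rearrangement. For arbitrary families, consider the problems whose displacement at the solutions is a given nonzero vector exposing more than one feasible point. We give a necessary and sufficient condition for the existence of parameters with which all these problems, in all orders, converge strongly to their viscosity solutions. We also characterize when such parameters can be powers of $n+1$.

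## 1. Introduction

Throughout, $C$ is a bounded closed convex subset of a real Hilbert space $H$, with diameter $D>0$. A mapping is nonexpansive if it is $1$-Lipschitz, and a contraction if it is $\lambda$-Lipschitz with $\lambda<1$. We write $F(T)$ for the fixed point set of $T$ and $P_C$ for the metric projection onto $C$.

Let $T_i:C\to C$, $i\ge1$, be nonexpansive with $F=\bigcap_iF(T_i)\neq\emptyset$. For a nonexpansive $S:C\to H$, the hierarchical fixed point problem asks for $p\in F$ with

$$\langle p-Sp,\,x-p\rangle\ge0,\quad\forall x\in F.\tag{1.1}$$

Its solution set $\Omega$ is nonempty, closed, and convex. The vector $v=Sp-p$ is the same for all $p\in\Omega$ (Lemma 2.3), and we call it the *displacement* of $S$. A contraction $f:C\to H$ singles out the *viscosity solution*

$$x^*=P_\Omega f(x^*).\tag{1.2}$$

For one mapping $T$, iterative methods for (1.1) were proposed by Moudafi [1], Maingé and Moudafi [2], Marino and Xu [3], Cianciaruso et al. [4], and Yao et al. [5]. Gu, Wang, and Cho [6] treated a countable family. They took sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, the first strictly decreasing, and the weights $w_i=\alpha_{i-1}-\alpha_i$, where $\alpha_0=1$. If the family is listed according to a permutation $\pi$ of $\mathbb N=\{1,2,\dots\}$, their scheme starts from $x_1\in C$ and reads

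$$\begin{aligned}y_n&=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\ x_{n+1}&=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^nw_iT_{\pi(i)}y_n\Big],\quad\forall n\ge1.\end{aligned}\tag{1.3}$$

Put $\tau_n=\beta_n/\alpha_n$. The theorems of [6] assume, among other things, that $\tau_n\to\tau<\infty$. They give strong convergence to the point $x_\tau\in F$ determined by

$$\langle(I-f)x_\tau+\tau(I-S)x_\tau,\,x-x_\tau\rangle\ge0,\quad\forall x\in F.\tag{1.4}$$

Thus a rearrangement changes the weights of the mappings but not the limit. However, $x_\tau$ need not solve (1.1). To reach (1.1) one lets $\tau_n\to\infty$, which raises the following question: *is the order of the mappings still irrelevant?*

We keep the slow variation required in [6, Theorem 3.5] and assume throughout:

**(C1)** $\alpha_n\to0$ and $w_n/\alpha_n^2\to0$;

**(C2)** $\beta_n\to0$, $\tau_n\to\infty$, and $|\beta_n-\beta_{n-1}|/(\alpha_n\beta_n)\to0$.

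These conditions hold for the power parameters

$$\alpha_n=(n+1)^{-a},\qquad\beta_n=(n+1)^{-b},\qquad0<b<a<1.\tag{1.5}$$

The results closest to ours give sufficient conditions for a fixed operator or a fixed list. In the range corresponding to $\tau_n\to\infty$, Marino and Xu [3] obtained strong convergence to (1.2) for one mapping under a Hölder error bound

$$d(x,F(T))\le M\|x-Tx\|^\gamma;\tag{1.6}$$

see also [2, 7]. Cianciaruso et al. [8] showed that a related implicit net need not converge when its two parameters tend to zero independently. Attouch and Czarnecki [9] introduced a growth condition tested only on normal vectors to the feasible set. Boţ et al. [10] recently used a condition of this kind to obtain residual rates and weak convergence of averages for hierarchical variational inequalities. Sulaver [11] studied how the weights of a countable family affect the rate of a viscosity method whose limit does not depend on them. We know of no earlier treatment of rearrangements for (1.1).

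In this paper, we first prove an analogue of Riemann's rearrangement theorem. For certain families of projections, which exist for every nonempty bounded closed convex $F$ in a separable space, and for every $S$ without fixed points in $F$, each point of $\Omega$ is the limit of (1.3) for a suitable $\pi$ (Theorem 3.1).

We then consider arbitrary families and a vector $v\ne0$ such that $\langle v,\cdot\rangle$ has more than one maximizer on $F$. We determine exactly when some $\{\beta_n\}$ gives $x_n\to x^*$ for all orders, all contractions, and all $S$ with displacement $v$. We also determine exactly when power parameters do so (Theorem 3.5). For compact $C$, we obtain a geometric criterion covering all $S$ at once (Corollary 3.7). The criterion for power parameters also has content for one mapping: it replaces (1.6) by a strictly weaker inequality that is necessary as well as sufficient (Corollary 3.9).

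## 2. Preliminaries

Let $\mathbb B$ be the closed unit ball of $H$. If $U:C\to H$ is nonexpansive, expanding $\|Ux-Uy\|^2\le\|x-y\|^2$ gives

$$\|(I-U)x-(I-U)y\|^2\le2\langle(I-U)x-(I-U)y,\,x-y\rangle.\tag{2.1}$$

In particular, $A=I-S$ is monotone. For a given $v\in H$, we write

$$s(x)=\langle v,x\rangle-\max_{y\in F}\langle v,y\rangle,\qquad F_v=\{x\in F:s(x)=0\}.\tag{2.2}$$

By (C1), $1/\alpha_n-1/\alpha_{n-1}\to0$, and hence $\sum_n\alpha_n=\infty$.

The permutations of $\mathbb N$ carry the topology of pointwise convergence, which is completely metrizable. A set of permutations is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a set is nonempty.

We need two known lemmas and three auxiliary ones.

**Lemma 2.1** (see [12]). *Let $T$ be a nonexpansive self-mapping of a nonempty bounded closed convex subset of $H$. Then $F(T)$ is nonempty, closed, and convex. If $z_n\rightharpoonup z$ and $\|z_n-Tz_n\|\to0$, then $z\in F(T)$.*

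**Lemma 2.2** (see [13]). *Suppose that $t_n\ge0$ and $t_{n+1}\le(1-a_n)t_n+a_nb_n$ for large $n$, where $a_n\in(0,1)$, $\sum_na_n=\infty$, and $\limsup_nb_n\le0$. Then $t_n\to0$.*

The next lemma collects standard consequences of (2.1).

**Lemma 2.3.** *The set $\Omega$ is nonempty, closed, and convex, and $S-I$ has a constant value $v$ on it. Moreover:*

(1) $\Omega=\{p\in F_v:Sp-p=v\}$;

(2) *if $x\in F$ and $\langle Az,x-z\rangle\le0$ for all $z\in F$, then $x\in\Omega$;*

(3) *for $p\in\Omega$ and $x,z\in C$,*

$$\langle v,z-x\rangle\le\langle Ax,x-z\rangle+\tfrac12\|z-p\|^2.\tag{2.3}$$

*Proof.* The set $\Omega$ is the fixed point set of $P_FS:F\to F$, so Lemma 2.1 applies. Adding (1.1) for two solutions $p,q$ gives $\langle Ap-Aq,p-q\rangle\le0$, and so $Ap=Aq$ by (2.1). Assertion (1) follows, since (1.1) says that $p$ maximizes $\langle Sp-p,\cdot\rangle$ on $F$.

For (2), take $z=x+t(y-x)$ with $y\in F$, divide by $t$, and let $t\downarrow0$. For (3), put $\Delta=Ax-Ap=Ax+v$. By (2.1),

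$$\langle\Delta,x-z\rangle\ge\tfrac12\|\Delta\|^2-\|\Delta\|\|z-p\|\ge-\tfrac12\|z-p\|^2.\qquad\square$$

**Lemma 2.4.** *Let $\{\alpha_n\}$ satisfy (C1), and let $0<\rho_n\to\infty$. There is a sequence $\{\beta_n\}\subset(0,1)$ satisfying (C2) with $\tau_n\le\rho_n$.*

*Proof.* Replace $\rho_n$ by $\inf_{j\ge n}\min\{\rho_j,\alpha_j^{-1/3}\}$. Define $\tau_1=\rho_1$, $\tau_n=\min\{\rho_n,\tau_{n-1}+\alpha_n\}$, and $\beta_n=\tau_n\alpha_n$. Then $\tau_n$ is nondecreasing, and it tends to infinity because $\sum_n\alpha_n=\infty$. Also $\beta_n\le\alpha_n^{2/3}$ and

$$|\beta_n-\beta_{n-1}|\le\alpha_n^2+\tau_nw_n=o(\alpha_n\beta_n).\qquad\square$$

We say that a statement holds *for all sufficiently slow* $\{\tau_n\}$ if there is a sequence $\rho_n\to\infty$ such that it holds whenever (C2) is satisfied and $\tau_n\le\rho_n$ for large $n$. By Lemma 2.4, such parameters exist.

The following estimates start from the recursion in [6, (3.8)]. Their error term is fixed before the order of the mappings is chosen.

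**Lemma 2.5.** *There is a positive sequence $\varepsilon_n\to0$, depending only on $\{\alpha_n\}$ and $\{\beta_n\}$, with the following property. Let $\{x_n\}$ and $\{x_n'\}$ be generated by (1.3) with the same $S$ and $\pi$, and with any contractions and initial points. Then there are $M$ and $\bar n$ such that, for $n\ge\bar n$:*

(1) $w_i\|x_n-T_{\pi(i)}x_n\|^2\le M\beta_n$ *for all $i\le n$;*

(2) *if $z\in C$ and $\|z-T_{\pi(i)}z\|\le\eta$ for all $i\le n$, then*

$$\langle Ax_n,x_n-z\rangle\le\varepsilon_n+D\eta/\beta_n;$$

(3) $\langle Ax_n-Ax_n',x_n-x_n'\rangle\le\varepsilon_n$.

*Furthermore, $\|x_{n+1}-x_n\|\to0$, and every weak cluster point of $\{x_n\}$ lies in $\Omega$. For the parameters (1.5), one may take $\varepsilon_n=n^{-c}$ with any $0<c<\min\{b,a-b,1-a\}$.*

*Proof.* Choose an integer $k\ge\max\{2,D\}$ such that, for each of the two contractions, $\lambda\le1-1/k$, $\|Ax\|\le k$, and $\|f(x)-y\|\le k$ for all $x,y\in C$. Put $U_i=T_{\pi(i)}$, and let $u_n$ be the expression projected in the second line of (1.3). For $n\ge2$,

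$$\begin{aligned}u_n-u_{n-1}={}&\alpha_n(f(x_n)-f(x_{n-1}))+\sum_{i=1}^nw_i(U_iy_n-U_iy_{n-1})\\&+w_n(U_ny_{n-1}-f(x_{n-1})).\end{aligned}$$

Also $\|y_n-y_{n-1}\|\le\|x_n-x_{n-1}\|+k|\beta_n-\beta_{n-1}|$. Hence $\|x_{n+1}-x_n\|\le d_{k,n}$, where $d_{k,1}=k$ and

$$d_{k,n}=(1-\alpha_n/k)d_{k,n-1}+k(w_n+|\beta_n-\beta_{n-1}|).\tag{2.4}$$

Since $\beta_{n-1}/\beta_n=1+o(\alpha_n)$, we have, for large $n$,

$$\frac{d_{k,n}}{\beta_n}\le\Big(1-\frac{\alpha_n}{2k}\Big)\frac{d_{k,n-1}}{\beta_{n-1}}+o(\alpha_n).\tag{2.5}$$

By Lemma 2.2, for every $k$,

$$g_{k,n}:=\frac{d_{k,n}+k\alpha_n}{\beta_n}+\beta_n\longrightarrow0\quad(n\to\infty).$$

In particular, $\|x_{n+1}-x_n\|\to0$. A diagonal choice gives a positive sequence $\varepsilon_n\to0$ with $g_{k,n}=o(\varepsilon_n)$ for every $k$. In the case (1.5), inequality (2.5) remains true with $\beta_nn^{-c}$ in place of $\beta_n$, because $c<1-a$. Thus $g_{k,n}=o(n^{-c})$ in that case.

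Now write $g=g_{k,n}$. The mapping $W_n=(1-\alpha_n)^{-1}\sum_{i\le n}w_iU_i$ is a nonexpansive self-mapping of $C$, and $\|x_{n+1}-W_ny_n\|\le k\alpha_n$. Since $\|y_n-x_n\|\le k\beta_n$, it follows that

$$\|x_n-W_ny_n\|\le g\beta_n,\qquad\|x_n-W_nx_n\|\le(g+k)\beta_n.\tag{2.6}$$

For $p\in F$, (2.1) gives

$$\sum_{i=1}^nw_i\|x_n-U_ix_n\|^2\le2(1-\alpha_n)\langle x_n-W_nx_n,x_n-p\rangle\le2k(g+k)\beta_n.$$

This proves (1).

For $z$ as in (2), we get $\|x_n-z\|\le\|y_n-z\|+g\beta_n+\eta$ from (2.6). On the other hand,

$$\|y_n-z\|^2\le\|x_n-z\|^2-2\beta_n\langle Ax_n,x_n-z\rangle+\beta_n^2\|Ax_n\|^2.\tag{2.7}$$

As both distances to $z$ are at most $D$, we obtain

$$\langle Ax_n,x_n-z\rangle\le kg+\tfrac12k^2\beta_n+D\eta/\beta_n.$$

Similarly, $\|x_n-x_n'\|\le\|y_n-y_n'\|+2g\beta_n$ and

$$\|y_n-y_n'\|^2\le\|x_n-x_n'\|^2-2\beta_n\langle Ax_n-Ax_n',x_n-x_n'\rangle+4k^2\beta_n^2.$$

So the inner product in (3) is at most $2kg+2k^2\beta_n$. Assertions (2) and (3) therefore hold once $4k^2g_{k,n}\le\varepsilon_n$.

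Finally, (1) and Lemma 2.1 place every weak cluster point in $F$. For $z\in F$, monotonicity and (2) give $\langle Az,x_n-z\rangle\le\varepsilon_n$. Lemma 2.3(2) completes the proof. □

## 3. Main Results

We begin with families for which the order alone decides the limit. Let $T_i=P_{C_i}$, where the sets $C_i\subset C$ are closed and convex, so that $F=\bigcap_iC_i$. Consider the following conditions:

**(R1)** $F+r_i\mathbb B\subset C_i$ for some numbers $r_i>0$ with $\limsup_ir_i>0$;

**(R2)** for every closed ball $B\supset F$ and every $\delta>0$, there is a nonempty finite set $J$ with $B\cap C\subset\bigcap_{i\in J}C_i\subset B+\delta\mathbb B$.

**Theorem 3.1.** *Assume (C1), (C2), (R1), and (R2). Let $S:C\to H$ be nonexpansive with no fixed point in $F$, and let $\Gamma$ be a nonempty compact connected subset of $\Omega$. Then there is a permutation $\pi$ such that, for every contraction $f$ and every $x_1\in C$, the sequence (1.3) satisfies $d(x_n,\Gamma)\to0$ and has every point of $\Gamma$ as a strong cluster point. In particular, each solution of (1.1) is the strong limit of (1.3) for some $\pi$.*

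*Proof.* First, we construct a moving target. Since $\Gamma$ is compact and connected, it contains a sequence $\{c_l\}$ with $\|c_{l+1}-c_l\|\to0$ that clusters at every point of $\Gamma$. Indeed, one can concatenate $1/j$-chains passing through finite $1/j$-nets.

Form a sequence $\{\xi_k\}$ by repeating each $c_l$, at least once, until the mean $p_k=(\xi_1+\dots+\xi_k)/k$ is within $1/l$ of $c_l$. During each repetition, the mean moves along a segment towards $c_l$. Hence $p_k\in\Omega$, $d(p_k,\Gamma)\to0$, and $\{p_k\}$ clusters at every point of $\Gamma$.

The displacement $v$ is nonzero. Choose $r>0$ with $r\|v\|<\limsup_ir_i$, and put

$$\ell=r\|v\|^2,\qquad q_k=p_k+\frac rkv,\qquad I_k=\{i:q_k\in C_i\}.$$

Then $s(q_k)=\ell/k$. By (R1), each $I_k$ is infinite, $q_k\in C$, and $\bigcup_kI_k=\mathbb N$. Also $I_k\subset I_{k+1}$, because $\xi_{k+1}\in F$ and

$$q_{k+1}=\frac k{k+1}q_k+\frac1{k+1}\xi_{k+1}.\tag{3.1}$$

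Next, we choose finitely many constraints for each target. Define

$$\phi_k(x)=\|x-q_k\|^2-\frac{kD^2}{\ell}\langle v,q_k-x\rangle.\tag{3.2}$$

The set $B_k=\{x\in H:\phi_k(x)\le0\}$ is a closed ball containing $q_k$. It contains $F$, since $\langle v,q_k-x\rangle\ge\ell/k$ on $F$. Take $\delta>0$ such that $\phi_k\le1/k$ on $B_k+2\delta\mathbb B$. Let $J_k$ be given by (R2) for $B_k$ and $\delta$, so that $J_k\subset I_k$. Put $r'=\min_{i\in J_k}r_i$ and $\eta_k=\delta r'/D$. We claim that

$$x\in C,\quad\max_{i\in J_k}\|x-T_ix\|\le\eta_k\quad\Longrightarrow\quad\phi_k(x)\le\frac1k.\tag{3.3}$$

Indeed, for such $x$, any $p\in F$, and all $i\in J_k$,

$$\frac{r'x+\eta_kp}{r'+\eta_k}=\frac{r'}{r'+\eta_k}T_ix+\frac{\eta_k}{r'+\eta_k}\Big(p+\frac{r'}{\eta_k}(x-T_ix)\Big)\in C_i.$$

This point lies in $B_k+\delta\mathbb B$ and is within $\delta$ of $x$, which proves (3.3).

Now we define $\pi$ in blocks, as in Riemann's argument for series. Set $n_0=0$, and suppose that the first $n_{k-1}$ positions are filled. Append the unused elements of $J_k\cup(I_k\cap\{1,\dots,k\})$. All elements of $J_k$ now have positions; let $\mu_k>0$ be the least weight of these positions. Continue with unused elements of $I_k$ up to a position $n_k>n_{k-1}$ so large that

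$$\varepsilon_n\le k^{-2},\qquad k\beta_n\le\mu_k\eta_k^2,\quad\forall n\ge n_k.\tag{3.4}$$

Since $I_k$ increases to $\mathbb N$, this defines a permutation. It does not depend on $f$ or $x_1$.

Fix $f$ and $x_1$, let $k$ be large, and let $n_k<n\le n_{k+1}$. By Lemma 2.5(1), (3.3), and (3.4), we have $\phi_k(x_n)\le1/k$. All of $T_{\pi(1)},\dots,T_{\pi(n)}$ fix $q_{k+1}$. Thus Lemma 2.5(2) and (2.3), with $z=q_{k+1}$ and $p=p_{k+1}$, yield

$$\langle v,q_k-x_n\rangle=\frac{\ell}{k(k+1)}+\langle v,q_{k+1}-x_n\rangle\le\frac{\ell+1+r\ell/2}{k^2}.\tag{3.5}$$

Substituting (3.5) into (3.2), we obtain $\|x_n-q_k\|^2=O(1/k)$, uniformly for $n_k<n\le n_{k+1}$. Since $q_k-p_k\to0$, the conclusion follows. □

*Remark 3.2.* Let $F$ be any nonempty bounded closed convex set in a separable space $H\ne\{0\}$, and let $C=F+\mathbb B$. List the closed balls that have rational radii, have centers in a fixed countable dense set, and contain $F+r\mathbb B$ for some $r>0$. Their intersections $C_i$ with $C$ satisfy (R1) and (R2). Also $\bigcap_iC_i=F$, because $F$ is the intersection of the closed balls containing it. In $\mathbb R^d$, one may instead use the rational closed half-spaces containing a neighborhood of $F$.

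No other cluster sets can occur for a relatively compact sequence (1.3). By Lemma 2.5, its steps tend to zero, so its cluster set is a compact connected subset of $\Omega$.

We return to arbitrary nonexpansive families. For integers $m,N\ge1$, let $E_{m,N}$ be the set of all $x\in C$ for which

$$\{i:\|x-T_ix\|\le1/N\}\ \text{ contains }1,\dots,m\text{ and has at least }N\text{ elements}.\tag{3.6}$$

Apart from the first $m$, these indices may depend on $x$. For $v\in H$ and $s$ as in (2.2), put

$$\omega_m(N)=\sup\{s(x):x\in E_{m,N}\}.\tag{3.7}$$

Then $0\le\omega_m(N)\le\|v\|D$, and $\omega_m(N)$ is nonincreasing in both variables. If $z_N\in E_{N,N}$, then all weak cluster points of $\{z_N\}$ lie in $F$ by Lemma 2.1. Hence we always have

$$\lim_{N\to\infty}\omega_N(N)=0.\tag{3.8}$$

What matters for rearrangements is whether this limit is still zero with $m$ held fixed.

**Theorem 3.3.** *Assume (C1) and (C2), and let $S:C\to H$ be nonexpansive with displacement $v$. Suppose that there are integers $1\le N_n\le n$ such that*

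$$N_n\to\infty,\qquad\frac{\beta_nN_n^2}{\min_{i\le N_n}w_i}\to0,\qquad\frac{\beta_n^2}{\alpha_n}\to0.\tag{3.9}$$

*Then, for every contraction $f$ and every $x_1\in C$, the sequence (1.3) converges strongly to the viscosity solution (1.2) in each of the following cases:*

(1) *$\tau_n\omega_m(N_n)\to0$ for some $m$, and $\pi$ is arbitrary;*

(2) *$\tau_n\omega_{N_n}(N_n)\to0$, and $\pi$ moves only finitely many indices.*

*Proof.* By Lemma 2.5(1) and (3.9), for large $n$,

$$\|x_n-T_{\pi(i)}x_n\|\le1/N_n,\quad\forall i\le N_n.$$

The set $\{\pi(1),\dots,\pi(N_n)\}$ eventually contains $1,\dots,m$. In case (2), it eventually equals $\{1,\dots,N_n\}$. So, for large $n$, we have $x_n\in E_{m,N_n}$ in case (1) and $x_n\in E_{N_n,N_n}$ in case (2). In both cases,

$$\tau_ns(x_n)_+\longrightarrow0,\tag{3.10}$$

where $t_+=\max\{t,0\}$.

We finish with the usual viscosity estimate, as in [6]. Monotonicity gives $\langle Ax_n,x_n-x^*\rangle\ge-s(x_n)$, and so (2.7) yields

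$$\|y_n-x^*\|^2\le\|x_n-x^*\|^2+2\beta_ns(x_n)_++\beta_n^2\|Ax_n\|^2.\tag{3.11}$$

Since $x_{n+1}=P_Cu_n$, we have

$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\langle u_n-x^*,x_{n+1}-x^*\rangle\\&\le\big[\alpha_n\lambda\|x_n-x^*\|+(1-\alpha_n)\|y_n-x^*\|\big]\|x_{n+1}-x^*\|\\&\quad+\alpha_n\langle f(x^*)-x^*,x_{n+1}-x^*\rangle.\end{aligned}$$

Bounding each product of norms by half the sum of their squares and using (3.11), we get

$$\|x_{n+1}-x^*\|^2\le(1-(1-\lambda)\alpha_n)\|x_n-x^*\|^2+\alpha_nb_n,$$

where

$$b_n=2\tau_ns(x_n)_++\frac{\beta_n^2}{\alpha_n}\|Ax_n\|^2+2\langle f(x^*)-x^*,x_{n+1}-x^*\rangle.$$

The weak cluster points of $\{x_n\}$ lie in $\Omega$, so the last term has nonpositive upper limit by (1.2). The other two terms tend to zero by (3.9) and (3.10). Lemma 2.2 now gives $x_n\to x^*$. □

In the opposite direction, we show that if every $\omega_m$ decays too slowly, then after a small change of $S$ a typical order makes the iteration forget its contraction.

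**Theorem 3.4.** *Let $S:C\to H$ be nonexpansive with displacement $v\ne0$. There are nonexpansive mappings $S_\theta:C\to H$, $0<\theta<1$, with the same solution set and displacement as $S$, which converge uniformly to $S$ as $\theta\to0$ and have the following property.*

*Assume (C1) and (C2), let $\varepsilon_n$ be as in Lemma 2.5, and let $L_n\ge\max\{n,(\varepsilon_n\beta_n)^{-2}\}$ be integers. Suppose that*

$$\limsup_{n\to\infty}\frac{\omega_m(L_n)}{\varepsilon_n^{1/6}}=\infty,\quad\forall m\ge1.\tag{3.12}$$

*Then, for all $\pi$ in a residual set, any two sequences generated by (1.3) with $S_\theta$ and $\pi$, whatever their contractions and initial points, satisfy*

$$\liminf_{n\to\infty}\|x_n-x_n'\|=0.\tag{3.13}$$

*In particular, they cannot converge weakly to different points.*

*Proof.* First, we define $S_\theta$. Fix $p\in\Omega$ and put

$$h(x)=s(x)_+^3\,\big(6D^2+\|x-p\|^2\big).$$

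This function is twice continuously differentiable on $H$. For $x\in C$, $e\in H$, and $\sigma=s(x)_+$,

$$\begin{aligned}\langle h''(x)e,e\rangle&=6\sigma\langle v,e\rangle^2(6D^2+\|x-p\|^2)+12\sigma^2\langle v,e\rangle\langle x-p,e\rangle+2\sigma^3\|e\|^2\\&\ge\sigma\big(6D|\langle v,e\rangle|-\sigma\|e\|\big)^2+\sigma^3\|e\|^2\ge\sigma^3\|e\|^2.\end{aligned}\tag{3.14}$$

Choose $\kappa>0$ with $\kappa\|h''\|\le1$ on $C$. The derivative of $I-\kappa\nabla h$ then has norm at most one on $C$, so

$$S_\theta x=(1-\theta)Sx+\theta\big(x+v-\kappa\nabla h(x)\big)$$

is nonexpansive. Since $C$ is bounded, $S_\theta\to S$ uniformly.

On $F$ we have $\nabla h=0$, and hence $S_\theta x-x-v=(1-\theta)(Sx-x-v)$. Thus the points of $\Omega$ solve (1.1) for $S_\theta$, with displacement $v$. By Lemma 2.3(1), there are no other solutions.

Put $A_\theta=I-S_\theta$. If $x,x'\in C$ and $s(x),s(x')\ge\mu>0$, then integrating (3.14) along the segment $[x,x']$ gives

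$$\langle A_\theta x-A_\theta x',x-x'\rangle\ge\theta\kappa\mu^3\|x-x'\|^2.\tag{3.15}$$

Next, let $\mathcal U_j$ be the set of permutations for which there are $n\ge j$ and $z\in C$ with

$$\max_{i\le n}\|z-T_{\pi(i)}z\|\le\frac1{L_n},\qquad s(z)>j\varepsilon_n^{1/6}.\tag{3.16}$$

This set is open, since (3.16) involves only $\pi(1),\dots,\pi(n)$. To see that it is dense, prescribe distinct values $\pi(1),\dots,\pi(l)$, and let $m$ be the largest of them. By (3.12), there are $n\ge\max\{j,l\}$ and $z\in E_{m,L_n}$ with $s(z)>j\varepsilon_n^{1/6}$. The index set in (3.6) for $z$ contains the prescribed values and has at least $L_n\ge n$ elements. Fill the positions $l+1,\dots,n$ from this set, and extend to a permutation. The result lies in $\mathcal U_j$.

Finally, fix $\pi\in\bigcap_j\mathcal U_j$ and two sequences generated with $S_\theta$ and $\pi$. For large $j$, take $n$ and $z$ as in (3.16), and put

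$$\zeta=s(z),\qquad Q=D^2+\|v\|D,\qquad t=\zeta/Q\in(0,1),\qquad z'=p+t(z-p).$$

Let $U=T_{\pi(i)}$ with $i\le n$. Then $\|Uz'-p\|\le t\|z-p\|$ and $\|Uz'-z\|\le(1-t)\|z-p\|+1/L_n$. Therefore

$$\begin{aligned}\|Uz'-z'\|^2&=(1-t)\|Uz'-p\|^2+t\|Uz'-z\|^2-t(1-t)\|z-p\|^2\\&\le(2D+1)/L_n\le(2D+1)\varepsilon_n^2\beta_n^2.\end{aligned}$$

Apply Lemma 2.5(2) and (2.3) to $S_\theta$ and $z'$. Since $s(z')=t\zeta$ and $tD^2\le\zeta$, we get

$$s(x_n)\ge\frac{\zeta^2}{2Q}-\big(1+D\sqrt{2D+1}\big)\varepsilon_n\ge\frac{\zeta^2}{4Q}.$$

The last step holds for large $j$ because $\zeta^2>j^2\varepsilon_n^{1/3}$. The same bound holds for $s(x_n')$. By (3.15) and Lemma 2.5(3),

$$\|x_n-x_n'\|^2\le\frac{(4Q)^3\varepsilon_n}{\theta\kappa\zeta^6}\le\frac{(4Q)^3}{\theta\kappa j^6}.$$

This proves (3.13). The last assertion follows from weak lower semicontinuity of the norm. □

Given $\{\alpha_n\}$, call a sequence $\{\beta_n\}$ satisfying (C2) *unconditional for $v$* if (1.3) converges strongly to the viscosity solution (1.2) for every nonexpansive $S:C\to H$ with displacement $v$, every contraction $f$, every $x_1\in C$, and every permutation $\pi$. The last two theorems combine into an exact criterion.

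**Theorem 3.5.** *Let $C$ be a bounded closed convex subset of a real Hilbert space, and let $\{T_i\}$ be nonexpansive self-mappings of $C$ with $F\ne\emptyset$. Let $v\ne0$ be such that $F_v$ has more than one point, and let $\{\alpha_n\}$ satisfy (C1).*

(1) *A sequence $\{\beta_n\}$ that is unconditional for $v$ exists if and only if*

$$\lim_{N\to\infty}\omega_m(N)=0\quad\text{for some }m.\tag{3.17}$$

*In that case, $\{\beta_n\}$ is unconditional for $v$ for all sufficiently slow $\{\tau_n\}$.*

(2) *Let $\alpha_n=(n+1)^{-a}$ with $0<a<1$. Then $\beta_n=(n+1)^{-b}$ is unconditional for $v$ for some $b\in(0,a)$ if and only if*

$$\omega_m(N)=O(N^{-\gamma})\quad\text{for some }m\text{ and some }\gamma>0.\tag{3.18}$$

*In that case, one may take any $b$ with*

$$\max\Big\{\frac a2,\ \frac{a(3+a)}{3+a+\gamma}\Big\}<b<a.\tag{3.19}$$

*The sufficiency assertions hold for every $v\in H$, with no assumption on $F_v$.*

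*Proof.* First, we prove sufficiency. Choose integers $1\le N_n\le n$ tending to infinity so slowly that

$$\frac{\alpha_n^{2/3}N_n^2}{\min_{i\le N_n}w_i}\longrightarrow0.\tag{3.20}$$

Then (3.9) holds whenever $\tau_n\le\alpha_n^{-1/3}$ for large $n$. Under (3.17), the sequence

$$\rho_n=\min\{\alpha_n^{-1/3},\ \omega_m(N_n)^{-1/2}\}\tag{3.21}$$

tends to infinity, where $0^{-1/2}=\infty$. If $\tau_n\le\rho_n$ for large $n$, then Theorem 3.3(1) applies. Such parameters exist by Lemma 2.4.

Under (3.18) and (3.19), choose $\nu$ with $(a-b)/\gamma<\nu<b/(3+a)$, and take instead $N_n=\lceil n^\nu\rceil$. Since $w_i\ge a(i+1)^{-1-a}$ and $2b>a$, condition (3.9) holds. Also $\tau_n\omega_m(N_n)=O(n^{a-b-\gamma\nu})\to0$, so Theorem 3.3(1) applies again.

Conversely, let $\{\beta_n\}$ be unconditional for $v$. The mapping $Sx=x+v$ has displacement $v$ and solution set $F_v$, and the same is true of $S_{1/2}$ from Theorem 3.4. Take distinct $p,p'\in F_v$ and the constant contractions with these values. For every $\pi$, the two sequences generated with $S_{1/2}$ converge to $p$ and $p'$. So (3.12) must fail. Hence, for any $\{L_n\}$ as in Theorem 3.4, there is $m$ with

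$$\omega_m(L_n)=O(\varepsilon_n^{1/6}).\tag{3.22}$$

Since $\omega_m$ is nonincreasing, (3.17) follows.

For power parameters, take $\varepsilon_n=n^{-c}$ as in Lemma 2.5. Since $b+c<1$, we may take $L_n=(n+1)^2$. Then (3.22) and monotonicity give $\omega_m(N)=O(N^{-c/12})$. □

When (3.17) fails, a rearrangement can destroy convergence altogether.

**Corollary 3.6.** *Assume (C1). Let $S:C\to H$ be nonexpansive, suppose that (3.17) fails for its displacement, and let $f,f'$ be contractions with different viscosity solutions. Then the following holds for all sufficiently slow $\{\tau_n\}$, every $\theta\in(0,1)$, and any initial points. The two sequences generated with $S_\theta$ and with $f,f'$ converge strongly in the original order, but for a residual set of permutations at least one of them has no weak limit.*

*Proof.* The displacement is nonzero, since otherwise $\omega_m=0$. Replace $\omega_m(N_n)$ by $\omega_{N_n}(N_n)$ in (3.21). By (3.8), we still have $\rho_n\to\infty$. Let $\tau_n\le\rho_n$ for large $n$.

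By Theorem 3.3(2), both sequences converge to their viscosity solutions whenever $\pi$ moves only finitely many indices. These permutations are dense, and $x_n$ depends only on $\pi(1),\dots,\pi(n-1)$. So each set

$$\{\pi:\|x_n-x^*\|<1/j\text{ for some }n\ge j\}$$

is open and dense, and likewise for $\{x_n'\}$. For a residual set of permutations, each sequence therefore has its own viscosity solution as a strong cluster point. If both had weak limits, these limits would differ. Since the failure of (3.17) implies (3.12), Theorem 3.4 excludes this on a residual set. □

If $C$ is compact, in particular if $H$ has finite dimension, the criterion becomes geometric. Put

$$\Lambda=\Big\{x\in C:\liminf_{i\to\infty}\|x-T_ix\|=0\Big\},\qquad K_m=\Lambda\cap F(T_1)\cap\dots\cap F(T_m).$$

**Corollary 3.7.** *Let $C$ be compact, and assume (C1). The following are equivalent:*

(1) *some $\{\beta_n\}$ satisfying (C2) makes (1.3) converge strongly to (1.2) for all $S$, $f$, $x_1$, and $\pi$;*

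(2) *every closed half-space that contains $F$, and whose boundary meets $F$ in more than one point, contains some $K_m$.*

*Proof.* Clearly $F\subset K_m\subset E_{m,N}$. Let $z_N\in E_{m,N}$, and let $z$ be the limit of a subsequence. Then $T_1,\dots,T_m$ fix $z$. There are also indices $i_N\ge N$ with $\|z_N-T_{i_N}z_N\|\le1/N$, so

$$\|z-T_{i_N}z\|\le2\|z-z_N\|+1/N.$$

Hence $z\in K_m$. By compactness,

$$\chi_m(N):=\sup_{x\in E_{m,N}}d(x,K_m)\longrightarrow0\quad(N\to\infty).$$

Moreover, for every $v$,

$$\sup_{K_m}s\le\omega_m(N)\le\sup_{K_m}s+\|v\|\chi_m(N).\tag{3.23}$$

Thus (3.17) says that the half-space $\{s\le0\}$ contains some $K_m$, and (1) implies (2) by Theorem 3.5.

Assume (2), and take $N_n$ as in (3.20). A diagonal choice and Lemma 2.4 give $\{\beta_n\}$ satisfying (C2), with $\tau_n\le\alpha_n^{-1/3}$ and $\tau_n\chi_m(N_n)\to0$ for every $m$. Let $v$ be the displacement of $S$. If $v=0$ or $F_v$ has more than one point, then $s\le0$ on some $K_m$, so (3.23) and Theorem 3.3(1) apply. Otherwise $\Omega$ is a singleton, and convergence follows from Lemma 2.5 and compactness. □

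*Example 3.8.* Let $C=[-2,2]^2$, and let $r_j\in(1,2)$ decrease to $1$. If $T_{2j-1}=T_{2j}$ is the projection onto $[-r_j,r_j]^2$, then $\Lambda=F=[-1,1]^2$. So the conditions of Corollary 3.7 hold, however slowly $r_j\to1$.

Now let $T_{2j-1}$ and $T_{2j}$ be the projections onto $[-r_j,r_j]\times[-2,2]$ and $[-2,2]\times[-r_j,r_j]$. The first $2j$ mappings have the same common fixed points as before. But $(r_m,0)\in K_m$ for every $m$, so no sequence is unconditional for $v=(1,0)$, however fast $r_j\to1$.

Taking $T_i=T$ for all $i$, we obtain a result on the two-step method of [4, 5].

**Corollary 3.9.** *Let $T_i=T$ for all $i$, let $v\ne0$ be such that $F_v$ has more than one point, and let $\alpha_n=(n+1)^{-a}$ with $0<a<1$. Then some $\beta_n=(n+1)^{-b}$, $0<b<a$, is unconditional for $v$ if and only if there are $M,\gamma>0$ such that*

$$\langle v,x\rangle-\max_{y\in F(T)}\langle v,y\rangle\le M\|x-Tx\|^\gamma,\quad\forall x\in C.\tag{3.24}$$

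*Proof.* Here $E_{m,N}=\{x\in C:\|x-Tx\|\le1/N\}$, so (3.24) implies (3.18). For the converse, let $r=\|x-Tx\|$. If $0<r\le1$, use (3.18) with $N=\lfloor1/r\rfloor\ge1/(2r)$. If $r>1$, use $s\le\|v\|D$. If $r=0$, then $s(x)\le0$. Now apply Theorem 3.5(2). □

*Remark 3.10.* Since $s(x)\le\|v\|\,d(x,F(T))$, the error bound (1.6) implies (3.24). The converse is false. On the unit ball of $\ell^2$, let $T$ be linear with $Te_1=0$, $Te_2=e_2$, and $Te_j=(1-1/j)e_j$ for $j\ge3$. For $v=e_1$, (3.24) holds with $M=\gamma=1$. However, $d(e_j,F(T))=1$ and $\|e_j-Te_j\|=1/j$ for $j\ge3$.

*Remark 3.11.* If $\Omega$ is a singleton, Lemma 2.5 gives weak convergence in every order. For noncompact $C$, strong convergence can still fail. Let $e_0,e_1,\dots$ be orthonormal, and put

$$Q_k=\Big\{\sum_{j\ge k}t_j(e_j+2^{-j}e_0):t_j\ge0,\ \sum_{j\ge k}t_j\le1\Big\}.$$

Take $C=Q_1$, $T_{2k}=P_{Q_k}$, $T_{2k-1}=I$, and $Sx=x+e_0$, so that $F=\Omega=\{0\}$. Fix $f$, $x_1$, and parameters satisfying (C1) and (C2).

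Suppose that a finite list consists of $T_2,\dots,T_{2k}$ and copies of $I$. If it were continued by $I$ forever, Lemma 2.5 would give $x_n\rightharpoonup e_k+2^{-k}e_0$. So we can append the next unused odd-indexed mappings, at least one, until $\|x_n\|\ge1/2$, and then append $T_{2k+2}$. Repeating this yields a permutation for which $x_n\not\to0$.

Thus, when $F_v$ is a single point and $C$ is not compact, some condition is needed for strong convergence in all orders. We have shown that (3.17) is sufficient in that case, but we do not claim that it is necessary.
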